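# Asymptotic calibration of IDM inferences about the equilibrium of a large Markov model

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The estimate · 3 An exact identity for the posterior · 4 Splitting the problem · 5 Bounding the posterior · 6 Bounding the observation · 7 Combining the bounds · 8 Less imprecision is not enough

## 1 Introduction

Quaeghebeur [1] proves a weak law for the estimate of a fixed Markov model obtained by applying the imprecise Dirichlet model (IDM) [2] to each row of its transition matrix. The IDM is also meant to say how far an estimate can be trusted, and a Markov model is often estimated for its long-run behaviour. Do the IDM's credible bounds for an equilibrium expectation cover the true value, and how large must the initial strengths be?

For independent observations, strength one gives valid confidence bounds for a mean. This follows from the recent proof of Gaffke's conjecture [3]; see also [4]. For a fixed Markov model and a very long observation, the prior does not matter, by the Bernstein–von Mises theorem [5]. Neither result covers a model with many states, where the observation may visit every state often and still miss most of the possible transitions.

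This report treats that situation. Consider an irreducible model with $d$ states, observed for $n$ steps. Let $T$ be the time scale defined in (1) below; for a lazy reversible model it is the largest commute time. We prove the following for the range $n\gg T\log d$.

- With strength one, or any positive integer strengths, the IDM bounds asymptotically have at least their nominal coverage, uniformly over models and functions.
- One mixture of the strength-one posteriors, indexed by spanning trees, satisfies a Bernstein–von Mises theorem whose error bound depends only on $T/n$. Its credible bounds have asymptotically exact coverage.
- For every common strength below one, the coverage can tend to zero. The same is true of every single product-Dirichlet prior with bounded strengths.

So one is the least strength that works, and no individual member of the IDM can replace the set. When $T$ is of order $d$, the results apply from $n\gg d\log d$ onwards, although there can be $d(d-1)$ unknown parameters. We also give a version in which the condition on $n$ is replaced by a check on the data.

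The results concern one function at a time. Non-integer strengths above one are not covered, and the exponents in the error bounds are not claimed to be optimal.

Posterior bias is a known obstacle to Bernstein–von Mises theorems for functionals of large models [6]. The single-path intervals in [7, 8] rest on concentration inequalities and do not aim at exact coverage. The bootstrap for countable chains is studied in [9].

Our main identity is a form of the integration by parts that Diaconis and Ylvisaker [10] use for conjugate priors; Fathi [11] connects such identities with Stein's method. Spanning trees appear in the law of the occupation measure of a Dirichlet matrix in work of Sabot [12]. The matrix barrier of Section 5 is in the spirit of [13].

### 1.1 Notation

We follow [1] where possible. The main quantities are

- the state space $S$, with $d\ge2$ elements, and the true irreducible transition matrix $\Theta=(\theta_{j|i})$;
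- its equilibrium distribution $\rho$, and the array $Q_{ij}=\rho_i\theta_{j|i}$;
- the observation $x_0\cdots x_n$, with $x_0$ arbitrary, its transition counts $N=(n_{ij})$, and $\bar n=n+1$;
- a function $f$ on $S$, with $\mu=\rho f$ and $\bar f=\sum_{k=0}^nf(x_k)/\bar n$;
- a solution $u$ of $u-\Theta u=f-\mu$, and
$$\xi_{ij}=u_j-(\Theta u)_i=f_i-\mu+u_j-u_i;$$
- the asymptotic variance $\sigma^2=\sum_{ij}Q_{ij}\xi_{ij}^2$ of $\sqrt n\,\bar f$.

For a nonnegative array $a$, put
$$\mathcal E_a(g)=\frac12\sum_{ij}a_{ij}(g_i-g_j)^2,\qquad R(a)=\sup_{g\text{ nonconstant}}\frac{\operatorname{osc}(g)^2}{\mathcal E_a(g)},$$
where $\operatorname{osc}=\max-\min$. Thus $R(a)$ is a largest effective resistance. In particular, $R(Q)$ is the largest commute time of the average of $\Theta$ and its time reversal [14]. Our time scale is
$$T=\max\{R(Q),\ \operatorname{osc}(u)^2/\sigma^2\}.\tag{1}$$

Since $2\mathcal E_Q(u)=\sigma^2+\operatorname{Var}_\rho f$, we have $T=R(Q)$ whenever $\sigma^2\ge\operatorname{Var}_\rho f$. This holds for every nonconstant $f$ if the model is lazy, meaning that all $\theta_{i|i}\ge1/2$, because Cauchy–Schwarz then gives $\operatorname{Var}_\rho f\le\mathcal E_Q(u)$.

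An array is *balanced* if each row sum $a_{i+}$ equals the column sum $a_{+i}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the observation, $\Phi$ is the standard normal distribution function, and $C$ denotes universal constants.

## 2 The estimate

### 2.1 The IDM and the tree posterior

For a nonnegative array $a$, let $\Pi_a$ be the law of a random transition matrix $P=(p_{ij})$ with independent Dirichlet rows and parameters $n_{ij}+a_{ij}$. A zero parameter gives a zero entry. Write $\pi$ for the equilibrium distribution of $P$.

The IDM with strengths $h_i$ uses all arrays $a_{ij}=h_it_{j|i}$, with each $t_{\cdot|i}$ in the interior of the unit simplex. Its upper posterior probability $\overline\Pi_h$ is the supremum of the corresponding $\Pi_a$.

The IDM rules out the true value from above, at level $\alpha$, if $\overline\Pi_h(\pi f\ge\mu)\le\alpha$. We want this to happen with probability at most about $\alpha$. Replacing $f$ by $-f$ deals with the other side.

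Let $V$ be the set of visited states, and put $v=x_n$. Close the observed path by adding one transition from $v$ to $x_0$, and call the resulting counts $M$. The array $M$ is balanced, and its support $E$ is strongly connected on $V$.

Let $\mathcal P$ be the polytope of transition matrices on $V$ supported on $E$. For $P\in\mathcal P$, let $P^\circ$ be $P$ without row and column $v$. The matrix-tree theorem gives
$$\tau(P):=\det(I-P^\circ)=\sum_{\mathcal T}\prod_{e\in\mathcal T}p_e,$$
where $\mathcal T$ runs over the spanning trees directed towards $v$. We define the *tree posterior* on $\mathcal P$ by
$$\Pi(dP)\propto\tau(P)\prod_{e\in E}p_e^{M_e-1}\,dP.$$

To sample from $\Pi$, draw $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}M_e$, for instance by Wilson's algorithm [15]. Then add its edges to $M$ and draw independent Dirichlet rows.

**Lemma 1.** *If all strengths are positive integers, then $\overline\Pi_h(\pi f\ge\mu)\ge\Pi(\pi f>\mu)$.*

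*Proof.* The tree adds one count to every visited row except $v$, and the closing transition adds one to row $v$. Give each unvisited row one count directed to $v$; this leaves $\pi f$ unchanged. Thus $\Pi$ is a mixture of laws $\Pi_a$ with all $a_{i+}=1$.

A Dirichlet law is a mixture of the laws obtained by adding one to one of its parameters. Hence $\Pi$ is also a mixture of laws $\Pi_a$ with $a_{i+}=h_i$.

Each of these laws is a weak limit of IDM posteriors. Each is concentrated on matrices with a single closed class, at which $\pi$ is continuous. The portmanteau theorem finishes the proof. ∎

### 2.2 What we will prove

**Theorem 1.** *There are universal constants $C_0$ and $C$ such that the following holds. Let $\Theta$ be irreducible, $\sigma>0$ and $n\ge C_0T\log d$. Then, for every initial state and every $\alpha\in(0,1)$,*
$$\mathbb E\sup_z\Big|\Pi\Big(\pi f\le\bar f+\frac{\sigma z}{\sqrt{\bar n}}\Big)-\Phi(z)\Big|\le C(T/n)^{1/3},\tag{2}$$
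$$\big|\mathbb P\big(\Pi(\pi f>\mu)\le\alpha\big)-\alpha\big|\le C(T/n)^{1/5}.\tag{3}$$
*If all strengths are positive integers, then also*
$$\mathbb P\big(\overline\Pi_h(\pi f\ge\mu)\le\alpha\big)\le\alpha+C(T/n)^{1/5}.\tag{4}$$

The quantity $T$ is unknown in practice. To replace it, define
$$R^\sharp(a)=\sup_{g,g'}\frac{\operatorname{osc}(g)^2}{\frac12\sum_{ij}a_{ij}(g_j-g'_i)^2}\in(0,\infty],$$
where $g$ and $g'$ are functions on $S$ and $g$ is nonconstant. This is an effective resistance in a bipartite network, so $R^\sharp(N)$ can be computed from the counts. For a fixed model with positive diagonal it decreases like $1/n$.

**Theorem 2.** *For every irreducible $\Theta$, nonconstant $f$, initial state and $n\ge1$, all positive integer strengths, and all $\alpha,\varepsilon\in(0,1)$,*
$$\mathbb P\big(R^\sharp(N)\le\varepsilon\ \text{ and }\ \overline\Pi_h(\pi f\ge\mu)\le\alpha\big)\le\alpha+C(\varepsilon^{1/6}+\varepsilon\log d).$$

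For the converse, consider the lazy walk on a star with centre $0$ and $d-1\ge2$ leaves. It stays put with probability $1/2$ and otherwise moves to a uniformly chosen neighbour. Take $f$ to be the indicator of the centre. Then $\mu=1/2$ and $T=8(d-1)$.

**Theorem 3.** *Fix $0\le h<1$ and $\bar h<\infty$. Let $\mathcal A$ consist of the nonnegative arrays with all $a_{i+}\le\bar h$ and $\sum_{j\ne0}a_{j0}\le hd$. For the lazy star, as $d\to\infty$ with $d\log d=o(n)$ and $n=o(d^2)$,*
$$\sup_{a\in\mathcal A}\Pi_a(\pi f\ge\mu)\longrightarrow0\quad\text{in probability.}$$

The set $\mathcal A$ contains the whole IDM of strength $h$ if $\bar h\ge h$. Theorem 3 also covers any single prior with strengths at most $\bar h$ that is chosen before the model. Such a prior has a column with sum at most $\bar h$, and we can place the centre of the star there.

## 3 An exact identity for the posterior

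In this section the observation is fixed. Put $m=M_{v+}$. For irreducible $P\in\mathcal P$, let $X=(X_e)$ count the transitions in one excursion of $P$ from $v$ back to $v$. For $c,c'\in\mathbb R^E$, define
$$w_{ij}=m\,\mathrm E_PX_{ij}=\frac{m\pi_ip_{ij}}{\pi_v},\qquad \Sigma_w(c,c')=m\operatorname{Cov}_P(c\cdot X,\,c'\cdot X),$$
and write $\Sigma_w(c)=\Sigma_w(c,c)$.

The map $P\mapsto w$ is a homeomorphism onto the set $\mathcal W$ of nonnegative balanced arrays on $E$ that have $w_{v+}=m$ and connect $V$. Differentiable functions on $\mathcal W$ are understood to be defined on a neighbourhood of $\mathcal W$ in $\mathbb R^E$.

**Lemma 2.** *If $\psi$ is $C^1$ with compact support in $\mathcal W$, and $c\in\mathbb R^E$, then*
$$\mathrm E_\Pi\big[c\cdot(w-M)\,\psi(w)\big]=\mathrm E_\Pi\big[\Sigma_w(c,\nabla\psi)\big].$$

*Proof.* Put $g_v=0$. For $i\ne v$, let $g_i$ be the expected sum of $c$ along the chain $P$, started at $i$ and stopped on reaching $v$. Set
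$$\zeta_{ij}=c_{ij}+g_j-g_i-\mathbf 1_{\{i=v\}}\,\frac{c\cdot w}{m}.\tag{5}$$
Then $\sum_jp_{ij}\zeta_{ij}=0$ for every $i$. So the vector field $D$ given by $Dp_{ij}=p_{ij}\zeta_{ij}$ is tangent to $\mathcal P$ and to its faces.

Since $X$ and $M$ are balanced,
$$\zeta\cdot X=c\cdot(X-\mathrm E_PX),\qquad \zeta\cdot M=c\cdot(M-w).$$
The first expression is the logarithmic derivative along $D$ of the probability of an excursion. Therefore $D\psi=\Sigma_w(c,\nabla\psi)$. The second is $D\log\prod_ep_e^{M_e}$.

Write $p_{ij}\propto e^{\omega_{ij}}$, with each row of $\omega$ defined up to an additive constant. In these coordinates $dP/\prod_ep_e$ is Lebesgue measure, and $D$ has components $c_{ij}+g_j$.

Let $G=(I-P^\circ)^{-1}$. Differentiating the equations for $g$ gives $\partial g_k/\partial\omega_{ij}=G_{ki}p_{ij}\zeta_{ij}$ for $i,k\ne v$, and $g$ does not depend on row $v$. Hence
$$\operatorname{div}_\omega D=\sum_{i,j\ne v}G_{ji}p_{ij}\zeta_{ij}=\operatorname{tr}(G\,DP^\circ)=-D\log\tau.$$
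The factor $\tau$ in the posterior cancels this term exactly. The divergence of $D$ with respect to $\Pi$ is therefore $c\cdot(M-w)$.

Now apply the divergence theorem to $\psi D$ on the polytope $\mathcal P$. The density of $\Pi$ is a polynomial, and $\psi(w(P))$ vanishes near the reducible matrices, so the field is $C^1$. It is tangent to the boundary, so there is no boundary term. ∎

Put $\bar X=X-\mathrm E_PX$, and define
$$\mathcal L\Psi=(M-w)\cdot\nabla\Psi+m\,\mathrm E_P\big[\nabla^2\Psi(\bar X,\bar X)\big].$$
This operator obeys the rules
$$\mathcal L(\Psi\Psi')=\Psi\mathcal L\Psi'+\Psi'\mathcal L\Psi+2\Sigma_w(\nabla\Psi,\nabla\Psi'),$$
$$\mathcal L\chi(\Psi)=\chi'(\Psi)\mathcal L\Psi+\chi''(\Psi)\Sigma_w(\nabla\Psi).$$

**Lemma 3.** *Let $\Psi\ge0$ be smooth, with compact sublevel sets in $\mathcal W$. Suppose that $\mathcal L\Psi\le b-\Lambda$ for a constant $b\ge0$ and a continuous $\Lambda\ge0$. Then $\mathrm E_\Pi\Lambda\le b$.*

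*Proof.* Take smooth, concave, eventually constant functions $\chi_k$ with $0\le\chi_k'\uparrow1$. Apply Lemma 2 to each partial derivative of $\chi_k(\Psi)$, with $c$ the corresponding unit vector, and sum. This gives
$$0=\mathrm E_\Pi\mathcal L\chi_k(\Psi)\le b-\mathrm E_\Pi[\chi'_k(\Psi)\Lambda].$$
Conclude by monotone convergence. ∎

## 4 Splitting the problem

Until the end of the proof of Theorem 1, we assume its hypotheses and put
$$\eta=\frac{4T}{n},\qquad \varphi_{ij}=\frac{\xi_{ij}}{\sigma\sqrt{\bar n}}.$$
By choosing $C_0$ large, we can make $\eta\log d$ smaller than any given universal constant. Since $|\xi_{ij}|\le\operatorname{osc}(u)$ and $T\ge1$, we have $\varphi_{ij}^2\le\eta$ for all pairs $ij$, and $1/\bar n\le\eta$.

### 4.1 An auxiliary norm

Define the positive semidefinite matrix $K$ on $S$ by
$$r^\top Kr=\sup_g\frac{\big(\sum_ir_i(g_i-g_{x_0})\big)^2}{T\,\mathcal E_Q(g)}.$$
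Then $K_{ii}\le1$. With $\circ$ denoting the entrywise product, put
$$K_*=\sum_{k\ge0}2^{-k-1}K^{\circ k},\qquad K^{\circ0}=\mathbf 1\mathbf 1^\top.$$
By the Schur product theorem every term is positive semidefinite, so
$$\mathbf 1\mathbf 1^\top\preceq2K_*,\qquad K\preceq4K_*,\qquad K\circ K_*\preceq2K_*.\tag{6}$$
Choose vectors $\kappa_i$ with $\kappa_i\cdot\kappa_j=(K_*)_{ij}$. They are not random, and $|\kappa_i|\le1$.

### 4.2 The five claims

Consider the following linear functions of an array $w$:
$$F=\varphi\cdot w,\qquad s=\sum_{ij}w_{ij}\varphi_{ij}^2,\qquad \ell=\frac1{\bar n}\sum_{ij}w_{ij},\qquad y=\sum_{ij}w_{ij}\varphi_{ij}\kappa_i.$$
Put $U=1+s^2+\ell^2+|y|^2$. By (6), $F^2\le2|y|^2$.

Write $Z$, $s_0$ and $U_0$ for the values of $F$, $s$ and $U$ at $M$; the value of $\ell$ there is $1$. Because $w$ and $M$ are balanced,
$$\pi f-\mu=\frac{\sigma}{\sqrt{\bar n}}\,\frac F\ell,\qquad \bar f-\mu=\frac{\sigma}{\sqrt{\bar n}}\,Z.\tag{7}$$

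Let $\mathcal G$ be the event that $V=S$ and $\mathcal E_M(g)\ge(n/4)\mathcal E_Q(g)$ for all $g$. We will show that, on $\mathcal G$, the posterior satisfies
$$\mathrm E_\Pi(\ell-1)^2\le C\eta U_0,\tag{8}$$
$$\sup_z|\Pi(F-Z\le z)-\Phi(z)|\le2|s_0-1|+C\sqrt\eta\,U_0.\tag{9}$$
We will then show that the observation satisfies
$$\mathbb P(\mathcal G^c)\le C\eta,\tag{10}$$
$$\mathbb EU_0\le C,\qquad \mathbb E|s_0-1|\le C\sqrt\eta,\tag{11}$$
$$\sup_z|\mathbb P(Z\le z)-\Phi(z)|\le C\eta^{1/5}.\tag{12}$$

## 5 Bounding the posterior

Fix an observation in $\mathcal G$. Give the $(d-1)$-dimensional space of functions vanishing at $v$ the inner product $\mathcal E_M$. Let $A(a)$ be the symmetric operator that represents $\mathcal E_a$ on this space. It is linear in $a$, and $A(M)=I$. Write $A=A(w)$, and put
$$q=\lceil\log d\rceil,\qquad B=(1+\operatorname{tr}A^{-q})^{1/q}.$$
Then $B\ge\max\{1,\|A^{-1}\|\}$, so
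$$T\mathcal E_Q\le\eta\,\mathcal E_M\le\eta B\,\mathcal E_w,\qquad R(w)\le\eta B.\tag{13}$$
Testing $R(M)\le\eta$ on the indicator of $v$ also gives $1/m\le\eta$.

### 5.1 Three variance bounds

Put $\gamma_{jk}=G_{jk}/w_{k+}$, with $\gamma_{jk}=0$ if $j$ or $k$ equals $v$. For any vector $r$, the function $g=\gamma r$ vanishes at $v$ and satisfies $\sum_jw_{ij}(g_i-g_j)=r_i$ for $i\ne v$. Multiply by $g_i$ and sum. As $w$ is balanced, we get
$$\mathcal E_w(g)=g\cdot r.\tag{14}$$

With respect to $\mathcal E_w$, evaluation at a state has squared norm at most $R(w)$. By (14), the column $\gamma_{\cdot k}$ has squared norm $\gamma_{kk}$, and so $\gamma_{kk}\le\sqrt{R(w)\gamma_{kk}}$. We can therefore write
$$\gamma_{jk}=\lambda_j\cdot\lambda'_k,\qquad |\lambda_j|^2,\ |\lambda'_k|^2\le R(w).\tag{15}$$

For $e=ij$ and $e'=kl$, the Markov property gives
$$m\,\mathrm E_P[X_eX_{e'}]=w_e\mathbf 1_{\{e=e'\}}+w_ew_{e'}(\gamma_{jk}+\gamma_{li}).\tag{16}$$

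**Small nonnegative arrays.** If $0\le c_e\le\eta$ for all $e$, then (13), (15) and (16) give
$$\Sigma_w(c)\le\eta\,c\cdot w+2\eta B(c\cdot w)^2.\tag{17}$$

**General arrays.** For any $c$, put $r_i=\sum_jw_{ij}c_{ij}$. The function $g$ in (5) is then $\gamma r$. The values of $\zeta$ along an excursion are martingale differences, so $\Sigma_w(c)=\sum_ew_e\zeta_e^2$. The triangle inequality gives
$$\Big|\Sigma_w(c)^{1/2}-\Big(\sum_ew_ec_e^2\Big)^{1/2}\Big|\le\sqrt{2\mathcal E_w(g)}+\frac{|\mathbf 1\cdot r|}{\sqrt m}.$$
By (14), the definition of $K$, and (13),
$$\mathcal E_w(g)=\sum_ir_i(g_i-g_{x_0})+(g_{x_0}-g_v)\,\mathbf 1\cdot r\le\sqrt{\eta B\,\mathcal E_w(g)}\,\big(\sqrt{r^\top Kr}+|\mathbf 1\cdot r|\big).$$
Consequently
$$\Big|\Sigma_w(c)^{1/2}-\Big(\sum_ew_ec_e^2\Big)^{1/2}\Big|^2\le C\eta B\,\big(r^\top Kr+(\mathbf 1\cdot r)^2\big).\tag{18}$$

**The energy of an excursion.** Let $H=A^{-1/2}A(X)A^{-1/2}$. We have $H=\sum_eX_e\beta_e\beta_e^\top$, where
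$$\sum_ew_e\beta_e\beta_e^\top=I,\qquad|\beta_e|^2\le R(w).$$
For a unit vector $x$, (15) and (16) give
$$m\,\mathrm E_P|Hx|^2=\sum_ew_e|\beta_e|^2(x\cdot\beta_e)^2+2\Big\langle\sum_{e=ij}w_e(x\cdot\beta_e)\,\lambda_j\otimes\beta_e,\ \sum_{e=kl}w_e(x\cdot\beta_e)\,\lambda'_k\otimes\beta_e\Big\rangle.$$
For scalars $b_e$ we have $|\sum_ew_eb_e\beta_e|^2\le\sum_ew_eb_e^2$. Apply this to each coordinate of $\lambda$ and $\lambda'$. It shows that both vectors in the inner product have squared norm at most $R(w)$.

Centring can only decrease the second moment. So $\bar H=H-\mathrm E_PH$ satisfies
$$m\,\mathrm E_P\bar H^2\preceq3\eta B\,I.\tag{19}$$

### 5.2 A moment bound

We claim that
$$\mathrm E_\Pi[B^2U]\le CU_0.\tag{20}$$

**The drift of $B$.** The first-order part of $\mathcal L(B^q)$ is $q(\operatorname{tr}A^{-q}-\operatorname{tr}A^{-q-1})$. The power mean inequality for $d$ numbers gives
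$$1+\operatorname{tr}A^{-q-1}\ge d^{-1/q}B^{q+1}\ge B^{q+1}/3.$$
The second derivative of $B^q$ in the direction $\bar X$ is
$$q\sum_{k=0}^q\operatorname{tr}\big(A^{-k}\bar HA^{-(q-k)}\bar H\big)\le q(q+1)\operatorname{tr}(A^{-q}\bar H^2),$$
by Young's inequality in an eigenbasis of $A$. Use (19) and the concavity of the $q$-th root. Since $\eta\log d$ is small, we obtain
$$\mathcal LB\le B-\tfrac13B^2+3(q+1)\eta B^2\le B-\tfrac14B^2.$$

The first derivative of $B$ in the direction $\bar X$ is $-B^{1-q}\operatorname{tr}(A^{-q}\bar H)$. Cauchy–Schwarz and (19) therefore give
$$\Sigma_w(\nabla B)\le3\eta B^3.$$

**The drift of $U$.** Now let $r_i=\sum_jw_{ij}\varphi_{ij}$, so that $|y|^2=r^\top K_*r$. The $l$-th coordinate of $y$ is $c^l\cdot w$, where $c^l_{ij}=\varphi_{ij}\kappa_{il}$. Summing (18) over $l$ and using (6), we find
$$\sum_l\Sigma_w(c^l)\le2s+C\eta B\,r^\top(K\circ K_*+K_*)r\le2s+C\eta B|y|^2.$$
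This step is the reason for using $K_*$: the right side involves the same norm of $y$ again.

Let $Y=(s,\ell,y)$, and let $\Delta$ be the sum of $\Sigma_w$ over the gradients of its coordinates. Using (17) for $s$ and $\ell$, we get $\Delta\le2s+C\eta BU$. As $4s\le s^2/8+32$, it follows that
$$\mathcal LU=2Y\cdot(Y(M)-Y)+2\Delta\le U_0-U+2\Delta\le33U_0-\tfrac78U+C\eta BU.$$
We also have $\Sigma_w(\nabla U)\le4U\Delta\le CBU^2$.

**The product.** Put $\Psi=B(U+U_0)$. Its sublevel sets are compact in $\mathcal W$. Indeed, a bound on $\ell$ bounds $w$, and a bound on $B$ keeps $\mathcal E_w$ above a multiple of $\mathcal E_M$, which preserves connectedness in the limit.

The cross term in the product rule is at most $C\sqrt\eta\,B^2U$. Since $B\ge1$ and $\eta$ is small,
$$\mathcal L\Psi\le U\big(\tfrac18B-\tfrac14B^2+C\sqrt\eta\,B^2\big)+U_0\big(34B-\tfrac14B^2\big)\le34^2U_0-\tfrac1{10}B^2U.$$
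Lemma 3 gives (20).

### 5.3 Investigating (8)

We first remove the support condition from Lemma 2. Let $c\cdot w$ be one of $F$, $s$ and $\ell$, and let $\psi:\mathbb R\to\mathbb R$ be $C^1$ with bounded derivative. We claim that
$$\mathrm E_\Pi\big[c\cdot(w-M)\,\psi(c\cdot w)\big]=\mathrm E_\Pi\big[\Sigma_w(c)\,\psi'(c\cdot w)\big].\tag{21}$$

Apply Lemma 2 to $\psi(c\cdot w)\chi(\Psi/k)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The bounds above give
$$|c\cdot w|\le C\sqrt U,\qquad\Sigma_w(c)\le CBU,\qquad\Sigma_w(\nabla\log\Psi)\le CB.$$
So all integrands are bounded by a multiple of $BU$, uniformly in $k$. The term containing $\chi'$ vanishes where $\Psi<k$. By (20), dominated convergence proves (21).

Taking $\psi(z)=z-c\cdot M$, and using (17) and (20), we obtain
$$\mathrm E_\Pi(\ell-1)^2+\mathrm E_\Pi(s-s_0)^2\le C\eta U_0.\tag{22}$$
This contains (8).

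### 5.4 Investigating (9)

By (18) with $c=\varphi$, and by (6),
$$\big|\Sigma_w(\varphi)^{1/2}-s^{1/2}\big|^2\le C\eta B|y|^2.$$
Hence $|\Sigma_w(\varphi)-s|\le C\sqrt\eta\,BU$. Together with (20) and (22), this gives
$$\mathrm E_\Pi|\Sigma_w(\varphi)-1|\le|s_0-1|+C\sqrt\eta\,U_0.$$

For continuous $\chi:\mathbb R\to[0,1]$, Stein's equation
$$\psi'(z)-z\psi(z)=\chi(z)-\int\chi\,d\Phi$$
has a $C^1$ solution with $|\psi'|\le2$ [16, Lemma 2.4]. Applying (21) to $\psi(F-Z)$ yields
$$\Big|\mathrm E_\Pi\chi(F-Z)-\int\chi\,d\Phi\Big|\le2\,\mathrm E_\Pi|\Sigma_w(\varphi)-1|.$$
Approximating indicators of half-lines by such $\chi$ gives (9).

## 6 Bounding the observation

The derivation of (15) applies to any balanced connected array and any choice of $v$. For the array $Q$, the quantity $\gamma_{kk}$ is the commute time of $\Theta$ between $v$ and $k$ [14, Corollary 2.8]. So all mean hitting and return times of $\Theta$ are at most $R(Q)\le T$.

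### 6.1 Investigating (10)

Let $L$ be the first positive time at which the chain visits a given state $i$. The inequality $L^k\le k\sum_{t<L}(L-t)^{k-1}$ and the Markov property give
$$\mathbb EL^k\le k!\,T^{k-1}\,\mathbb EL$$
from any initial state. Thus $\mathbb Ee^{L/(4T)}\le1+\mathbb EL/(3T)$.

Put $k_i=\lceil n\rho_i/2\rceil$. The $k_i$-th visit to $i$ occurs after one hitting time and $k_i-1$ return times, each with mean $1/\rho_i$. Markov's inequality gives
$$\mathbb P(n_{i+}<k_i)\le\tfrac43\exp\Big(\frac n{6T}-\frac n{4T}\Big)=\tfrac43e^{-n/(12T)}.$$

Construct the chain from independent lists of successors, one list per state. If all $n_{i+}\ge k_i$, then $\mathcal E_M$ dominates the energy of the first $k_i$ entries of all the lists. Relative to $\mathcal E_Q$, on functions modulo constants, that energy is a sum of independent positive semidefinite matrices. Each has norm at most $T/2$, and the mean of the sum is at least $(n/2)I$.

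We use the matrix Chernoff inequality [17]. For independent positive semidefinite summands of dimension at most $d$ and norm at most $b$, with total mean at least $\nu I$, the smallest eigenvalue of the sum is below $\nu/2$ with probability at most $de^{-\nu/(8b)}$. We conclude that
$$\mathbb P(\mathcal G^c)\le3de^{-n/(12T)}\le C\eta.$$

### 6.2 Investigating (11) and (12)

Let $a\ge0$ be a function on $S$, and put $S_n=\sum_{k<n}a(x_k)$. Let $g-\Theta g=a-\rho a$. Stopping the chain started at $i$ when it hits $j$ shows that $g_j-g_i\le R(Q)\rho a$. Hence, from every initial state and for every length $n$,
$$|\mathbb ES_n-n\rho a|\le R(Q)\,\rho a.\tag{23}$$

If $\rho a=1$, the Markov property and (23) give
$$\mathbb ES_n^2\le2\sum_{k<n}(n-k+T)\,\mathbb Ea(x_k)=2\sum_{k=1}^n\mathbb ES_k+2T\,\mathbb ES_n\le n(n+1)+4nT+2T^2.$$
Since $1\le T\le n$, it follows that $\mathbb E(S_n-n)^2\le9nT$.

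The variables $\varphi_k=\varphi_{x_kx_{k+1}}$, for $k<n$, are martingale differences. Let $W$ be the sum of their conditional variances. Applying the last bound to $a_i=\sum_j\theta_{j|i}\xi_{ij}^2/\sigma^2$, we get
$$\mathbb E(W-1)^2\le C\eta,\qquad\sum_k\mathbb E\varphi_k^4\le\eta\,\mathbb EW\le C\eta.$$
By orthogonality of martingale differences,
$$\mathbb E\Big(\sum_k\varphi_k^2-W\Big)^2\le C\eta,\qquad\mathbb E\Big|\sum_k\varphi_k\kappa_{x_k}\Big|^2\le C.$$
The closing transition contributes at most $\eta$ to $s_0$, and at most $\sqrt\eta$ in norm to $y(M)$ and to $Z$. This proves (11).

The Heyde–Brown inequality, in the form given in [18], states that
$$\sup_z\Big|\mathbb P\Big(\sum_k\varphi_k\le z\Big)-\Phi(z)\Big|\le C\Big(\sum_k\mathbb E\varphi_k^4+\mathbb E(W-1)^2\Big)^{1/5}.$$
This proves (12).

## 7 Combining the bounds

**Proof of Theorem 1.** Let $\delta$ be the left side of (9). By (9)–(11), $\mathbb E\delta\le C\sqrt\eta$.

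By (7), $\Pi(\pi f>\mu)=\Pi(F>0)$, and this differs from $\Phi(Z)$ by at most $\delta$. Markov's inequality gives $\mathbb P(\delta>\eta^{1/4})\le C\eta^{1/4}$. By (12), the distribution function of $\Phi(Z)$ is within $C\eta^{1/5}$ of the uniform one. This proves (3), and Lemma 1 then gives (4).

The event in (2) is
$$\{F-Z\le z+(\ell-1)(Z+z)\}.$$
For $|b|\le1/2$ we have $|\Phi(z+b(Z+z))-\Phi(z)|\le C|b|(1+|Z|)$. On $\mathcal G$, (8) gives $\Pi(|\ell-1|>\eta^{1/3})\le C\eta^{1/3}U_0$. Since $Z^2\le2U_0$, the supremum in (2) is at most $\delta+C\eta^{1/3}U_0$ on $\mathcal G$. Now use (10) and (11). ∎

**Proof of Theorem 2.** Put $T^\sharp=R^\sharp(Q)$. Taking $g'=g$ in its definition gives $R(Q)\le T^\sharp$. If $T^\sharp$ is finite, taking $(g,g')=(u,\Theta u)$ gives $\sigma>0$ and $T\le T^\sharp$.

Let $b=\max\{\varepsilon^{-5/6},\,C_0\log d\}$. If $n\ge bT^\sharp$, then (4) gives the bound $\alpha+C\varepsilon^{1/6}$.

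Suppose instead that $n<bT^\sharp$. Choose $g$ and $g'$ with $\operatorname{osc}(g)=1$ such that $c_{ij}=\frac12(g_j-g_i')^2$ has $c\cdot Q$ arbitrarily close to $1/T^\sharp$. The event $R^\sharp(N)\le\varepsilon$ forces $c\cdot N\ge1/\varepsilon$. By (23) and Markov's inequality, its probability is at most
$$\varepsilon\,\frac{n+R(Q)}{T^\sharp}\le\varepsilon(b+1)\le C(\varepsilon^{1/6}+\varepsilon\log d).\qquad∎$$

## 8 Less imprecision is not enough

**Proof of Theorem 3.** Put $k=n/(4(d-1))$, so that $k/\log d\to\infty$. Below, $j$ and $l$ run over the leaves.

*The counts.* After time zero, the indicators of being at the centre are independent fair coin tosses. Each departure from the centre picks a uniform leaf and stays there for a geometric time. Chernoff bounds show that, with probability tending to one,
$$n_{0j},\ n_{j0},\ n_{jj}=(1+o(1))k\quad\text{uniformly in }j.$$
Moreover $\sum_jn_{jj}-n_{00}$ is of order $\sqrt n=o(d)$ in probability, and always $\sum_j|n_{0j}-n_{j0}|\le2$. We restrict attention to such observations. All remaining estimates are uniform over $a\in\mathcal A$.

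*The posterior.* Write $p_{ii'}=\Gamma_{ii'}/\Gamma_{i+}$, with independent gamma variables $\Gamma_{ii'}$ of shapes $n_{ii'}+a_{ii'}$. Gamma tail bounds show that, with posterior probability tending to one, $p_{j0}=\frac12+o(1)$ for all leaves simultaneously.

On that event, the mean time $m_j$ to reach the centre from $j$ is $2+o(1)$, uniformly in $j$. The first-step equation then gives
$$\Gamma_{j0}m_j=\Gamma_{j0}+\Gamma_{jj}+\sum_{l\ne j}\Gamma_{jl}(1+m_l-m_j)\ge\Gamma_{j0}+\Gamma_{jj}.$$
Since $1/\pi_0=1+\sum_jp_{0j}m_j$, the inequality $\pi_0\ge1/2$ now implies
$$J:=\sum_j\frac{\Gamma_{0j}\Gamma_{jj}}{\Gamma_{j0}}-\Gamma_{00}\le0.$$

*The bias.* The terms of $J$ are independent, and each fraction has variance $O(k)$. So $J$ has posterior variance $O(n)$. Its posterior mean is at least
$$\sum_j\frac{n_{0j}n_{jj}}{n_{j0}+a_{j0}-1}-n_{00}-\bar h
=\sum_jn_{jj}-n_{00}+\sum_j(1-a_{j0})+o(d)\ge(1-h)d-o(d).$$
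By Chebyshev's inequality, $\Pi_a(J\le0)=O(n/d^2)$, which tends to zero. ∎

The last display shows where the threshold comes from. Each leaf biases the posterior by the equivalent of one missing transition to the centre, and a spanning tree supplies one such transition per state.
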